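# On the Largest Gain from Unlabeled Data under a Margin Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Shen and Pan (2009) treat a Tsybakov-type margin condition as a clustering assumption, and argue that it can let unlabeled data stand in for missing labels. This article determines how far that substitution can go. The conditional probability ranges over an arbitrary class, and the marginal distribution is restricted only by a margin condition with exponent $\alpha\ge1$. Suppose a method that knows the marginal has worst-case regret $\varepsilon$ with $n_l\ge\varepsilon^{-(2+\alpha)/(1+\alpha)}$ labels. Then a supervised method matches it with $n_l\varepsilon^{-1/(3+\alpha)}$ labels, up to logarithmic factors in the regret and a factor of two in the margin constant. The exponent $1/(3+\alpha)$ is sharp: it is attained by finite classes depending on $\varepsilon$ and $n_l$. For $\alpha\ge4$, we also construct one fixed class on which unlabeled data improve the polynomial rate of convergence.

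**Keywords:** classification, label complexity, margin condition, minimax lower bounds, semisupervised learning

## 1. Introduction

A semisupervised method observes $n_l$ labeled pairs $(X_i,Y_i)$, with $Y_i\in\{-1,1\}$, and many further inputs without labels. The extra inputs reveal the marginal distribution $Q$. Their value depends on what $Q$ says about $p(x)=P(Y=1\mid X=x)$.

Wang, Shen and Pan (2009), hereafter WSP, propose an unusually weak link between the two. Their clustering assumption is a margin condition of the kind used in supervised learning (Tsybakov, 2004): little mass lies where $p$ is near $1/2$. They combine it with regularity of $p$. When the exponents are favorable, their Corollary 4 asserts that the complete-data rate is recovered, and a stronger margin condition makes this easier. This raises the question of how many labels such a link can save, with the best method and the most favorable class of conditional probabilities.

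Earlier results are of two types. Positive results either tie the labels to $Q$ explicitly (Rigollet, 2007; Singh, Nowak and Zhu, 2008; Göpfert et al., 2019) or compare methods marginal by marginal (Golovnev, Pál and Szörényi, 2019; Dughmi and Pour, 2026). Negative results cover noiseless labels or rich families of noisy distributions (Ben-David, Lu and Pál, 2008; Göpfert et al., 2019). The closest is that of Asilis et al. (2025): with noiseless labels and an unrestricted marginal, knowing $Q$ improves the minimax expected error by at most a constant factor. To our knowledge, the corresponding question for noisy labels with a prescribed class of conditional probabilities has remained open.

This article answers it for margin exponents $\alpha\ge1$ and sample sizes $n_l\ge\varepsilon^{-(2+\alpha)/(1+\alpha)}$, where $\varepsilon$ is the target regret. Up to logarithms and the constant in the margin condition, the largest saving in labels is a factor of $\varepsilon^{-1/(3+\alpha)}$. So a margin condition does permit a polynomial gain, in contrast to the noiseless case. But the exponent of the largest gain decreases to zero as the condition strengthens, opposite to the direction in WSP.

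The article has five sections. Section 2 formulates the problem and constructs the extremal classes. Section 3 gives an algorithm for them. Section 4 presents the theory, and Section 5 is a summary. Proofs are in the appendices.

## 2. Methodology

### 2.1 Minimax Regret

Write $g=2p-1$. The Bayesian regret of a classifier $h$ is $E|g(X)|I(h(X)g(X)<0)$. Let $\mathcal H$ be a class of functions from $\mathcal X$ to $[-1,1]$. For measurability, we take $\mathcal X$ to be Polish and $\mathcal H$ to have a jointly Borel parametrization by a Polish space. Methods are universally measurable and may be randomized.

The model $\mathcal P(\mathcal H,C)$ consists of all pairs $(Q,g)$ with $g\in\mathcal H$ and
$$Q(|g|\le t)\le Ct^\alpha,\qquad 0\le t\le1.\tag{1}$$
Let $r_n(\mathcal H,C)$ be the minimax expected regret from $n$ labeled pairs. Let $r_n^*(\mathcal H,C)$ be the same quantity when the method is also given $Q$. No amount of unlabeled data can beat $r_n^*$. Throughout, $K$ denotes constants that depend only on $\alpha$ and $C$.

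### 2.2 Construction of Extremal Classes

Let $s=2^{-J}$ be small, let $v\in\{8s,1/2\}$, and let $D\ge1/s$ be an integer. Put
$$\rho=(sv)^2,\qquad u=s\rho^{1/\alpha},\qquad N=D/(\rho s^2),\qquad q=2^{50D}.$$
Let $\mathbb F$ be the field with $q$ elements. Form a forest of depth $J$ with one root for each $\omega\in\mathbb F$. Each node at depth $j-1$ has $q^{2^j}$ children. We attach random subsets of $\mathbb F$ to the nodes, with all choices independent.

- A root $\omega$ has a set $T_\omega$ containing each $z$ with probability $\rho$.
- It also has a set $M_\omega$ containing each $z\notin T_\omega$ with probability $1/2$.
- The set $T_\nu$ of any other node $\nu$ keeps each element of its parent's $T$-set with probability $1/2$.

Appendix B fixes a suitable realization.

Let $\mathcal X=\{x_0\}\cup\mathbb F^2$. A member $g$ of $\mathcal H_{s,v,D}$ is built from a leaf $\nu$, its root $\omega$, and a polynomial $f$ of degree at most $N$ whose coefficient of $z^N$ is $\omega$. Set $g(x_0)=1/2$, set $g(z,y)=0$ for $y\ne f(z)$, and set
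$$g(z,f(z))=\begin{cases}1/2,&z\in T_\nu,\\ u,&z\in T_\omega\setminus T_\nu,\\ -2s,&z\in M_\omega,\\ -s\text{ or }-v,\text{ chosen freely for each }z,&\text{otherwise.}\end{cases}$$
By (1), $Q$ is supported on $x_0$ and the graph of $f$. Hence a Bayes rule is $h_\omega$, which equals $1$ exactly on $\{x_0\}\cup(T_\omega\times\mathbb F)$.

The polynomial is Shamir's (1979) secret sharing: $N+1$ support points determine $\omega$, whereas $N$ points say nothing about it. If the support is small, some inputs are drawn twice. Two labels at one input can detect $M_\omega$, while one label cannot if the free values average $-2s$.

### 2.3 Connection with the Clustering Assumption

Condition (1) gives inequality (8) of WSP at cost $1/2$, with clustering exponent $\beta=\alpha/(1+\alpha)$. Smoothness of $p$, and keeping $p$ away from $0$ and $1$, are restrictions on $\mathcal H$. Their most favorable case is $d=\theta=\infty$. There the recovery criterion reads $B=\alpha\gamma/2>1$, where $\gamma$ is the exponent in their (8) at the other costs. Corollary 5 accommodates those other costs. Further restrictions on $Q$, such as lower bounds on its density, are outside our model.

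## 3. Computation

The following algorithm learns $\mathcal H_{s,v,D}$ from $Q$ and $n_l$ labels. We identify points of the graph with their first coordinates. Call a root *exceptional* for $B\subset\mathbb F$ if some node $\nu$ of its tree, at a depth $j\ge0$, has
$$|T_\nu\cap B|>6\cdot2^{-j}\rho|B|+300\cdot2^jD.\tag{2}$$

**Algorithm 1:**

*Step 1.* (Interpolation) If $Q$ charges more than $N$ points besides $x_0$, recover $f$ and return $h_\omega$. Otherwise split the sample into halves.

*Step 2.* (Screening) Call a point heavy if its mass exceeds $K\log n_l/n_l$. Let $h_0=1$ at $x_0$ and at heavy points whose average label in the first half exceeds $1/4$. Let $h_0=-1$ elsewhere. Group the nonheavy graph points of mass above $1/(Nn_l)$ into dyadic ranges of mass. List every root that is exceptional for some group.

*Step 3.* (Decoding) Let $B$ be the set of graph points seen at least twice in the first half, with first two labels $Y_z,Y_z'$. If $|B|\ge KD/\rho$, let $\hat\omega$ minimize
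$$\sum_{z\in M_\omega\cap B}\{(Y_z+2s)(Y_z'+v/2)-sv/8\},\tag{3}$$
and add to the list every $\omega$ with $|(M_\omega\triangle M_{\hat\omega})\cap B|\le|B|/4$.

*Step 4.* (Selection) Among $h_0$ and the listed $h_\omega$, return one with the fewest errors on the second half.

**Proposition 1** *Let $\alpha\ge1$, $C\ge2^\alpha$, and let $s$ be sufficiently small. The forest can be chosen so that $\mathcal H=\mathcal H_{s,v,D}$ satisfies:*

*(a) $r_n(\mathcal H,C)\ge\rho s^{1+\alpha}/4$ for $n\le D/(6\rho s^{2+\alpha})$;*

*(b) $r^*_{n_l}(\mathcal H,2C)\le K\{D/n_l+n_l^{-(1+\alpha)/(2+\alpha)}\}\log^K(Dn_l)+Ku^{1+\alpha}$, by Algorithm 1;*

*(c) $r_n(\mathcal H,2C)\le KD/(sn)$.*

Finitely many unlabeled inputs suffice for (b) on $\mathcal P(\mathcal H,C)$. Since $\mathcal X$ and $\mathcal H$ are finite, the empirical marginal approaches $Q$ uniformly in total variation. It also satisfies (1) with constant $2C$, with probability tending uniformly to one. It can therefore replace $Q$ in Algorithm 1 at an arbitrarily small cost in regret.

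## 4. Statistical Learning Theory

### 4.1 Main Results

**Theorem 2** (Limit on the gain) *Let $\alpha\ge1$, $C\ge1$, $0<\varepsilon\le1/2$ and $n_l\ge\varepsilon^{-(2+\alpha)/(1+\alpha)}$. For every class $\mathcal H$,*
$$r^*_{n_l}(\mathcal H,2C)\le\varepsilon\quad\Longrightarrow\quad r_n(\mathcal H,C)\le K\varepsilon\log^Kn_l,\qquad n=\lceil n_l\,\varepsilon^{-1/(3+\alpha)}\rceil.$$

No entropy or smoothness assumption is made, and $K$ does not depend on $\mathcal H$.

**Theorem 3** (Sharpness) *Let $\alpha\ge1$ and $C\ge2^\alpha$. For every sufficiently small $\varepsilon$ and every $n_l\ge\varepsilon^{-(2+\alpha)/(1+\alpha)}$, there is a finite class $\mathcal H$, with $1/4\le p\le3/4$, such that*
$$r_n(\mathcal H,C)\ge\varepsilon\quad\text{for all }n\le K^{-1}n_l\,\varepsilon^{-1/(3+\alpha)},$$
*while for every integer $k\ge1$,*
$$r^*_{kn_l}(\mathcal H,2C)\le K\varepsilon\big\{k^{-2/3}\log^K(kn_l)+\varepsilon^{2/(\alpha(3+\alpha))}\big\}.$$

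Take $n_l$ polynomial in $1/\varepsilon$ and $k$ a large power of $\log n_l$. The second regret is then smaller than $\varepsilon$ by any prescribed power of $\log n_l$. Hence Theorem 2 fails for every exponent below $1/(3+\alpha)$, whatever its logarithmic factor.

**Corollary 4** *Let $\alpha\ge1$ and $C\ge1$. Suppose $r_n(\mathcal H,C)\ge cn^{-1/a}$ for all $n$, where $c>0$ and $a'=a-\frac1{3+\alpha}>\frac{2+\alpha}{1+\alpha}$. Then $r^*_{n_l}(\mathcal H,2C)\ge n_l^{-1/a'}$ up to logarithmic factors. In particular, attaining regret $n^{-1/a}$ on $\mathcal P(\mathcal H,2C)$ requires $n^{1-1/(a(3+\alpha))}$ labels, up to such factors.*

**Corollary 5** (All costs) *Suppose there is a Borel map $(x,\xi)\mapsto x^\xi$ with $g(x^\xi)=\xi g(x)$ for all $g\in\mathcal H$ and $\xi\in[1/2,1]$. Then Theorem 2 holds under the following hypothesis instead: some method knowing $Q$ has expected regret at most $\varepsilon/2$, from $n_l$ labels, on those members of $\mathcal P(\mathcal H,2^{\alpha+1}C)$ for which $g(X)$ has a density bounded by $2^{\alpha+2}C$.*

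A bounded density gives WSP's margin inequality at every cost, with $\gamma=1/2$. Any class acquires the required map on passing to the functions $(x,y)\mapsto yg(x)$, $0<y\le1$.

### 4.2 Theoretical Examples

#### 4.2.1 Linear Learning

Let $g(x)=w^Tx$ on the unit disc, with $w=(1/2,\pm1/2)$. Put mass $t^\alpha$ at $(0,2t)$ and the rest at $(1,0)$. The two models share a marginal and have divergence $O(t^{2+\alpha})$. The regrets of any classifier under them sum to at least $t^{1+\alpha}$. The usual two-point argument gives $r^*_{n_l}\ge K^{-1}n_l^{-(1+\alpha)/(2+\alpha)}$ for $C\ge2^\alpha$.

So the sample-size condition in Theorem 2 is automatic, up to a constant, for any class containing such pairs. The same lower bound holds after multiplying $X$ by an independent uniform variable on $[1/2,1]$. Then $\gamma=1/2$ and $B=\alpha/4$. Thus $B>1$ cannot guarantee recovery uniformly over distributions with these exponents.

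#### 4.2.2 A Fixed Class

Göpfert et al. (2019) argue that a convincing separation should use a fixed model and finitely many unlabeled inputs. The construction also supplies one.

**Theorem 6** *Let $\alpha\ge4$ and $C\ge2^\alpha$. There is a countable class $\mathcal H$ such that, for all $n\ge3$,*
$$r_n^*(\mathcal H,2C)\le Kn^{-\frac{4+4\alpha}{4+5\alpha}}\log^Kn,\qquad r_n(\mathcal H,C)\ge K^{-1}n^{-\frac{20+4\alpha}{24+5\alpha}}.$$
*The first rate is strictly faster. On $\mathcal P(\mathcal H,C)$ it is attained with a finite unlabeled sample whose size depends only on $n,\alpha,C$.*

## 5. Summary

For $\alpha\ge1$ and $n_l\ge\varepsilon^{-(2+\alpha)/(1+\alpha)}$, the largest saving permitted by a margin condition has exponent $1/(3+\alpha)$. In WSP's notation this is $(1-\beta)/(3-2\beta)$. The extremal classes are artificial, and the supervised method in Theorem 2 is not computationally efficient. We do not determine the largest gain for $\alpha<1$, for smaller $n_l$, or between the polynomial rates of one fixed class.

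## Appendix A. Technical Proofs

The proof of Theorem 2 runs the known-marginal method on distributions supported on the sample, in the spirit of Asilis et al. (2025). With noisy labels, that method needs independent labels at repeated inputs, which a supervised learner lacks. We compress what these labels provide into short advice, and then show that short advice is dispensable.

Put $\lambda=\varepsilon^{1/(3+\alpha)}$, $t_0=\varepsilon^{1/(1+\alpha)}$ and $R=n\varepsilon$. The hypotheses give
$$\lambda^2\le t_0\le\lambda,\quad R=nt_0^{1+\alpha}=n\lambda^{3+\alpha},\quad n_l\le\lambda n\le2n_l,\quad\lambda Rt_0\ge n_lt_0^{2+\alpha}\ge1.\tag{4}$$
Write $x\lesssim y$ for $x\le K(\log n)^Ky$, and note that $\log n\asymp\log n_l$. We may assume that $\varepsilon$ is below any fixed threshold of the form $K^{-1}(\log n)^{-K}$, since otherwise the theorem is trivial. The symbols of Section 2.2 are free for reuse here.

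### A.1 Reduction to a Bayesian Problem

Fix $x_1,\dots,x_n$ and write $g_i=g(x_i)$. Call $g\in\mathcal H$ *regular* if
$$\#\{i:|g_i|\le y\}\le K(ny^\alpha+1)\log n\ \text{ for all }y\ge0,\qquad 2C\max_i|g_i|^\alpha\ge1.\tag{5}$$
For a sample from $\mathcal P(\mathcal H,C)$, this holds with probability at least $1-n^{-2}$. The first part follows from Chernoff's bound at dyadic $y$, and the second fails with probability at most $2^{-n}$.

Let each index $i$ receive independent labels of mean $g_i$ at the times of its own unit-rate Poisson process. Let $\mathcal F_\tau$ record only the first arrival and first label of each index up to time $\tau$. Let $U_\tau$ be the set of indices still unlabeled. The *loss* of a sign vector $h$ on a set $V$ is $\sum_V|g_i|I(h_ig_i<0)$.

Give $g$ a finitely supported prior on regular functions. For a σ-field $\mathcal G$, define
$$a_i=E(g_i^+\mid\mathcal G),\quad b_i=E(g_i^-\mid\mathcal G),\quad m_i=a_i-b_i,\quad c_i=a_i+b_i,\quad\phi_i=\min(a_i,b_i).$$
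The Bayes loss on a $\mathcal G$-measurable set $V$ is $E\sum_V\phi_i(\mathcal G)$, and it cannot increase when $\mathcal G$ grows. Thus
$$\Phi(\tau)=E\sum_{i\in U_\tau}\phi_i(\mathcal F_\tau)$$
is nonincreasing. We shall prove $\Phi(1)\lesssim R$ for every prior.

This implies Theorem 2. There are finitely many deterministic rules mapping partial label vectors to predictions. By the minimax theorem, one randomized rule has expected loss $\lesssim R$ on $U_1$ for every regular $g$. Choosing the first adequate rule with rational probabilities makes the choice universally measurable in the inputs.

Given $n-1$ labeled pairs and a query, insert the query at a uniform position. Hide each other label with probability $e^{-1}$ and apply the rule. By symmetry, the expected regret is $e/n$ times the expected loss on $U_1$. This is $\lesssim R/n+n^{-2}\lesssim\varepsilon$.

We shall often use the following consequence of (5). For $\mathcal G$-measurable $V$,
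$$P(|g_i|\le y\mid\mathcal G)\ge1/2\ \text{ on }V\quad\Longrightarrow\quad E|V|\lesssim ny^\alpha+1.\tag{6}$$

### A.2 Four Lemmas

Let $Z_0$ record an index $i_0$ maximizing $|g_i|$, the value $g_{i_0}$ to precision $n^{-3}$, and the set $O=\{i:|g_i|\le n^{-1/\alpha}\}$. By (5), both $|O|$ and the entropy of $Z_0$ are $\lesssim1$.

*Advice* at time $\tau$ is a σ-field $\mathcal G$ containing $\mathcal F_\tau$ and $Z_0$. It must be independent of future first arrivals and first labels, given $(g,\mathcal F_\tau)$. Its *cost* is the mutual information $I(\mathcal G;g\mid\mathcal F_\tau)$.

To *wait* is to add new first arrivals and labels, and the waiting time, to both σ-fields. Waiting times are independent of everything else. By the chain rule, waiting does not increase the cost, and adjoining a variable $Z$ adds $I(Z;g\mid\mathcal G)$.

We also use that a label of mean $y$ has Kullback–Leibler divergence at most $y^2$ from a fair sign.

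**Lemma 7** (Simulation) *Fix $1\le K_1\lesssim1$. There is a rule that receives $Z_0$, weights $w_i\ge0$, and Poisson$(w_i)$ fresh labels at each $i$, with the following property. For every regular $g$ such that*
$$\sum_{|g_i|\le y}w_i\le K_1n_ly^\alpha\quad(0\le y\le1),\tag{7}$$
*its output satisfies $E\sum_iw_i|g_i|I(h_ig_i<0)\lesssim\lambda R$.*

**Proof.** Give $x_i$ mass $w_i/(2K_1n_l)$, and put the remaining mass at $x_{i_0}$. This marginal satisfies (1) with constant $2C$: use (7) below $|g_{i_0}|$ and (5) from there on.

Simulating the extra labels at $x_{i_0}$ from $Z_0$ yields a Poisson$(2K_1n_l)$ sample, up to total variation $\lesssim n^{-2}$. It has fewer than $n_l$ points with probability at most $e^{-n_l/4}$. The known-marginal method therefore has regret $\lesssim\varepsilon$. Multiply by $2K_1n_l$. ∎

The next argument is the information budget behind the pinning lemma (Montanari, 2008).

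**Lemma 8** (Waiting) *Let advice have cost $L$. After a wait uniform on $(0,\Delta)$, the resulting $\mathcal F',\mathcal G',U'$ satisfy*
$$E\sum_{U'}\{m_i(\mathcal G')-m_i(\mathcal F')\}^2\le2L/\Delta.$$

**Proof.** Given $\mathcal F_\tau$, the information between $\mathcal G$ and the next $\Delta$ time units of first labels is at most $L$. By the chain rule, it equals the expected sum, over arrivals, of the divergence between the two predictive laws. By Pinsker's inequality, each divergence is at least half the squared difference of the means. Each unlabeled index arrives at rate one, so integration over time gives the claim. ∎

From now on $1/\Delta\lesssim1$, $0<\eta\le1/8$, $k=\lceil300\log n\rceil$ and $\ell=2k\eta\lambda\le\Delta\le1$. Hidden factors never depend on $\eta$.

**Lemma 9** (Repeated labels) *Let a set $V_0$ and numbers $y_i\ge\lambda$ be measurable with respect to advice $\mathcal G$. Wait a time uniform on $(0,\Delta)$, reaching $\mathcal G_1$. Let $V$ consist of the unlabeled $i\in V_0$ with $c_i(\mathcal G_1)\le y_i$. After a further wait $\ell$, the advice can be enlarged so that $E\sum_V\phi_i\lesssim R/\eta$, at additional cost*
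$$\lesssim\eta\lambda^2\Big(E\sum_{V_0}y_i|g_i|+R\Big).$$

**Proof.** *Construction.* The weights $w_i=\eta\lambda I(i\in V\setminus O)$ satisfy (7). Divide the last wait into $2k$ slots of length $\eta\lambda$. Apply Lemma 7 to all labels arriving on $V\setminus O$ in each slot, including repeated ones. Given $(g,\mathcal G_1)$, this yields independent, identically distributed sign vectors. Each has expected loss $\lesssim R/\eta$ on $V$, since $O$ contributes $\lesssim1$.

Let $\theta$ be their conditional mean, and let $\hat\theta_1,\hat\theta_2$ be the averages over the first and last $k$ slots. By Hoeffding's inequality, both are within $1/6$ of $\theta$ in maximum norm, except with probability $O(n^{-3})$.

Let $\mathcal G'$ contain $\mathcal G_1$, the window's arrival times and first labels, and the rules' random seeds. Let $S=(S_1,S_2)$ be the non-first labels on $V$ in the two halves of the window. Draw $\tilde S_1$ from the law of $S_1$ given $(\mathcal G',S_2)$. The new advice is $(\mathcal G',\tilde S_1)$.

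Compute $\tilde\theta$ from $\tilde S_1$ as $\hat\theta_1$ is computed from $S_1$. The pairs $(\tilde\theta,\hat\theta_2)$ and $(\hat\theta_1,\hat\theta_2)$ have the same law. Hence $\|\tilde\theta-\theta\|_\infty\le1/2$, except with probability $O(n^{-3})$. On that event, wherever $\operatorname{sign}\tilde\theta$ errs, a single slot errs with conditional probability at least $1/4$. So $\operatorname{sign}\tilde\theta$ has expected loss $\lesssim R/\eta$ on $V$.

*Cost.* By data processing, the additional cost is at most $I(S_1;S_2\mid\mathcal G')$. This is at most the expected divergence $\kappa$ of the law of $S$ given $\mathcal G'$ from independent fair signs.

Let $k_i$ count the arrivals at $i$ in the window. Let $\mathcal D_i$ contain $\mathcal G_1$ and the part of $(\mathcal G',S)$ concerning the other indices. Expand $\kappa$ by the chain rule. Further conditioning increases each term, as does including the first label. The term for $i$ vanishes unless $k_i\ge2$, and is then bounded by the chi-square divergence
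$$\sum_{j=1}^{k_i}\binom{k_i}{j}E(g_i^j\mid\mathcal D_i)^2\le2^{k_i}c_i(\mathcal D_i)^2.$$
The count $k_i$ is independent of $\mathcal D_i$, and $E2^{k_i}I(k_i\ge2)=O(\ell^2)$. On $\{k_i=0\}$ we have $c_i(\mathcal D_i)=c_i(\mathcal G',S)$. Since $c_i^2\le2m_i^2+8\phi_i$, we obtain
$$\kappa\lesssim\ell^2(\Gamma+R/\eta),\qquad\Gamma=E\sum_{V\cap U'}m_i(\mathcal G',S)^2,\tag{8}$$
where $U'$ is the unlabeled set at the end of the window.

Put $\Lambda=E\sum_{V_0}|g_i|$. Comparison with fair signs gives $I(S;g\mid\mathcal G')\le\ell^2\Lambda$. For the analysis only, wait a further time uniform on $(0,\ell)$, turning $\mathcal G'$ into $\mathcal G''$. Apply the proof of Lemma 8 to $\mathcal G'\subset(\mathcal G',S)$. Together with Jensen's inequality, it gives
$$\Gamma\le2e^\ell\Big(E\sum_Vm_i(\mathcal G'')^2+2\ell\Lambda\Big).$$

As a function of the time waited from $\mathcal G$, the quantity $E\sum_{V_0}m_i^2$ is nondecreasing and lies in $[0,\Lambda]$. Its increment over a window of length $2\ell$, with start uniform on $(0,\Delta)$, averages at most $2\ell\Lambda/\Delta$. Orthogonality of martingale increments yields
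$$E\sum_Vm_i(\mathcal G'')^2\le E\sum_Vm_i(\mathcal G_1)^2+2\ell\Lambda/\Delta\lesssim E\sum_{V_0}y_i|g_i|.$$
Here we used $m_i^2\le y_ic_i$ on $V$ and $\ell\lesssim\lambda\le y_i$. Substitution in (8) finishes the proof. ∎

For $t_0\le t\le v\le1$, put $t_1=(n_lv^2)^{-1/\alpha}$. By (4), $t_1\le t_0$. Let $P_t=(\max(t_0,t/2),t]$ and define
$$d_i=E\{g_iI(g_i\in P_t)\mid\mathcal G\},\qquad b_i^\circ=E\{|g_i|I(-v\le g_i<-t_1)\mid\mathcal G\}.$$

**Lemma 10** (Planting) *Let $V$ be measurable with respect to advice $\mathcal G$. Suppose $E\sum_Vd_i\le\Psi$, and that $c_i\le16s$ and $b_i^\circ\ge\max(\lambda v,d_i)$ on $V$. At additional cost $\lesssim\eta\Psi(s+\lambda v^2/t)+1$, there is advice $\mathcal G_1\supset\mathcal G$ with*
$$E\sum_Vd_i(\mathcal G_1)\,I\{d_i(\mathcal G_1)\le2d_i+n^{-2},\ b_i^\circ(\mathcal G_1)\ge b_i^\circ/2\}\lesssim R/\eta+\eta\Psi.\tag{9}$$

**Proof.** Put $\zeta=\eta\lambda v^2$ and $\mu=1/(16v^2)$. Let $\zeta_i=\zeta d_i/b_i^\circ$, so that $\zeta_i\le\min(\zeta,\eta vd_i)$. For $i\in V$, draw independent Bernoulli variables $A_i,B_i$ with means $\zeta,\zeta_i$.

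*Keep* $i$ if $A_i=1$ and $g_i\in P_t$, or if $B_i=1$ and $t_1<|g_i|\le v$. Give each kept index Poisson$(\mu)$ fresh labels. Let $D_i$ record whether $i$ is kept, together with its labels, and let $\mathcal G_1=(\mathcal G,D)$.

*Cost.* The $D_i$ are independent given $(g,\mathcal G)$, so the additional cost is at most $\sum_iI(D_i;g\mid\mathcal G,B_i)$. The expected number of indices whose keep indicator differs from $B_i$ is at most
$$E\sum_V(2\zeta d_i/t+\zeta_ic_i/v)+\zeta E\#\{i:|g_i|\le t_1\}\lesssim\eta\Psi(\lambda v^2/t+s)+1.$$
The binary entropy of $x$ is at most $x\log n+2/n$, so the indicators meet the cost bound. The labels cost at most $\mu E\sum_V(\zeta td_i+\zeta_ivc_i)$, which also meets it.

*Accuracy.* No kept index has $|g_i|\le t_1$. For $y\ge t_1$, the conditional mean number kept with $|g_i|\le y$ is $\lesssim n_lv^2y^\alpha$, and $n_lv^2y^\alpha\ge1$. By Chernoff's bound, the weights $\mu I(i\text{ kept})$ satisfy (7) except with probability $n^{-2}$. Lemma 7 then gives a rule with expected loss $\lesssim\lambda R/\mu$ on the kept set.

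Condition on $\mathcal G$ and on all $D_j$ with $j\ne i$, and mark the corresponding posterior quantities by a bar. If $i$ is kept, the rule's decision there is a randomized function of its own labels. One decision has probability at least $1/2$ under fair labels. By Pinsker's inequality, it has probability at least $1/4$ whenever $|g_i|\le v$, because the divergence is at most $\mu v^2=1/16$.

The conditional loss at $i$ is therefore at least $\frac14\min(\zeta\bar d_i,\zeta_i\bar b_i^\circ)$. Since $\mu\zeta=\eta\lambda/16$,
$$E\sum_V\min(\bar d_i,\ d_i\bar b_i^\circ/b_i^\circ)\lesssim R/\eta.$$

For every $g$, index $i$ is not kept with probability at least $1/2$. When it is not kept, Bayes' formula gives $d_i(\mathcal G_1)\le2\bar d_i$ and $b_i^\circ(\mathcal G_1)\le2\bar b_i^\circ$. On the event in (9), the last minimum is then at least $\{d_i(\mathcal G_1)-n^{-2}\}/8$. Kept indices contribute at most $2\zeta\Psi$ to (9). ∎

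### A.3 Proofs of Theorem 2 and Its Corollaries

**Proof of Theorem 2:** Let $T=\lceil\log_2n\rceil$, fix $\tau$, and put $\Psi=\Phi(\tau)+R$. We show that
$$\Phi(\tau+1/T)\lesssim\eta\Psi+R/\eta.\tag{10}$$
We may then choose $\eta$, with $1/\eta\lesssim1$, so that the coefficient of $\Psi$ is at most $1/2$. Iterating $T$ times from $\Phi(0)\le n$ gives $\Phi(1)\lesssim R$, as required.

**Step 1: Rounds.** Run $J=\lceil K\log^4n\rceil$ rounds from time $\tau$, with $\Delta=1/(3JT)$. Each round consists of Lemma 10, then Lemma 9, then a final wait uniform on $(0,\Delta)$. The total duration is at most $1/T$.

For each dyadic pair $s,t\in[t_0,1]$, maintain separate advice, initially $(\mathcal F_\tau,Z_0)$. All pairs share the waiting times and first labels. We describe the advice that controls errors at positive $g_i$; a mirror copy controls errors at negative $g_i$. Put
$$L=s\max(1,s/t),\qquad v=\begin{cases}\max(t,64s),&s\max(s,t)\le\lambda,\\1,&\text{otherwise.}\end{cases}$$
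Here $v\le1$ because $\lambda$ is small.

Let $\mathcal F,\mathcal G,U$ refer to the start of a round, and let unmarked posterior quantities refer to $\mathcal G$. Define
$$W=\{i\in U:a_i(\mathcal F)\le b_i(\mathcal F),\ s/2<b_i(\mathcal F)\le s\},\qquad W_0=\{i\in W:a_i(\mathcal F)>s/16\}.$$
Monotonicity of $\Phi$ gives $E\sum_Wa_i\le\Psi$. Partition $W$ as follows.

- $V_1=W_0\cup\{i\in W:b_i\le8a_i\}$.
- $V_2$ consists of the remaining indices with $c_i>16s$.
- $V_3$ is empty if $s\le\lambda$. Otherwise it consists of the remaining indices with $b_i^\circ\ge\max(\lambda v,a_i)$.
- $V_4$ consists of all other indices.

Apply Lemma 10 to $V_3$. Apply Lemma 9 to $V_0=V_1\cup V_4$, with $y_i=1$ on $V_1$ and $y_i=2c_i+\lambda$ on $V_4$.

**Step 2: Cost.** For $s>\lambda$, both choices of $v$ satisfy $\lambda v^2/t\lesssim L$. Planting therefore costs $\lesssim\eta\Psi L+1$.

For Lemma 9, we claim that $E\sum_{V_0}y_i|g_i|\lesssim s\Psi/\lambda^2$. The contribution of $V_1$ is $E\sum_{V_1}c_i\le26\Psi$, which suffices because $s\ge t_0\ge\lambda^2$. The contribution of $V_4$ is $E\sum_{V_4}c_i(2c_i+\lambda)$, and there are three cases.

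(i) Suppose $s\le\lambda$. Then $c_i\le16s$, so (6) gives $E|V_4|\lesssim n\lambda^\alpha=R/\lambda^3$. The contribution is $\lesssim sR/\lambda^2$.

(ii) Suppose $s\max(s,t)>\lambda$. Then $v=1$ and $b_i\le b_i^\circ+t_1\le\max(\lambda,b_i/8)+\lambda$, whence $c_i\le3\lambda$. By (6), the contribution is $\lesssim R/\lambda\le sR/\lambda^2$.

(iii) Suppose $s>\lambda$ and $s\max(s,t)\le\lambda$. The expected number of indices with $a_i>\lambda v$ is at most $\Psi/(\lambda v)$. The other indices have $a_i,b_i^\circ\le\lambda v$ and $c_i\le v/4$. For these, Markov's inequality gives
$$P\{|g_i|>\max(8\lambda v,t_1)\mid\mathcal G\}\le\tfrac18+\tfrac18+\tfrac14.$$
Using (6), $v\ge s>\lambda$ and $v^\alpha\le v\le64\lambda/s$, we find
$$E|V_4|\lesssim\frac{\Psi}{\lambda v}+n(\lambda v)^\alpha+\frac1{\lambda v^2}\lesssim\frac{\Psi}{\lambda^2s}.$$
Each index contributes $O(s^2)$, which proves the claim.

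Since $RL\ge1$, the accumulated cost over all rounds is $\lesssim(\eta\Psi+R)L$. Let primes now refer to the end of a round, and put $\delta_i=m_i(\mathcal G')-m_i(\mathcal F')$. With $V$ as in Lemma 9, Lemmas 8 and 9 give
$$E\sum_{U'}\delta_i^2/L\lesssim\eta\Psi+R,\qquad E\sum_V\phi_i'\lesssim R/\eta.\tag{11}$$

**Step 3: Stable indices.** A round has three checkpoints: after planting, when $V$ is selected, and at its end. Call a martingale $M$ *stable* in the round if, at each checkpoint, $\max(M,n^{-3})$ is within a factor of two of its starting value. Call $i$ stable if $a_i,b_i$ along $\mathcal F$ and $a_i,b_i,b_i^\circ,d_i$ along $\mathcal G$ are all stable. This event is $\mathcal G'$-measurable. We claim that
$$E\sum_{W\cap U'}d_i'\,I(i\text{ stable})\lesssim\eta\Psi+R/\eta.\tag{12}$$

On $V_3$, this follows from (9) and the tower property. Elsewhere we use $d_i'\le\min(t,a_i')$. Stable indices of $V_0\cap U'$ lie in $V$. Stable indices of $W\setminus W_0$ have $-2s\le m_i(\mathcal F')\le-s/8$.

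On $V_0\setminus W_0$, stability therefore gives
$$a_i'=\phi_i'+(m_i')^+\le\phi_i'+|\delta_i|I(|\delta_i|\ge s/8).$$
Since $1/L=\min(1/s,t/s^2)$, it follows that $d_i'\le\phi_i'+64\delta_i^2/L$.

On $V_2$, we have $b_i>14s$, and stability gives $b_i'\ge b_i/2$ and $a_i'\le b_i/4$. Hence $m_i'\le-3s$ and $a_i'\le|m_i'|$. It follows that $|\delta_i|\ge|m_i'|/3\ge s$, so $d_i'\le3\delta_i^2/L$.

For $W_0$, let $W_1\subset W_0\cap U'$ consist of the indices whose two $\mathcal F$-martingales are stable. This set is $\mathcal F'$-measurable and is contained in $V$. On it,
$$s/32\le\phi_i(\mathcal F')\le E(\phi_i'+|\delta_i|/2\mid\mathcal F')\le s/64+E(\phi_i'+4\delta_i^2/s\mid\mathcal F').$$
Also $d_i(\mathcal F')\le2\min(t,s)$ there. Hence $E\sum_{W_1}d_i'\lesssim E\sum_{W_1}(\phi_i'+\delta_i^2/L)$. Combining these bounds with (11) proves (12).

**Step 4: Voting.** A nonnegative martingale upcrosses $[x,\sqrt2x]$ at least $j$ times with probability at most $2^{-j/2}$ (Dubins, 1962). In an unstable round, a martingale crosses one of $O(\log n)$ fixed intervals of this form in $[n^{-3},1]$. Each index has $O(\log^2n)$ martingales over all pairs and both signs. So, for large enough $K$ in the definition of $J$, each index is stable for all of them in more than $J/2$ rounds, except with probability $n^{-2}$.

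Predict by majority vote of $\operatorname{sign}m_i(\mathcal F)$ at the starts of the rounds. Outside the exceptional event, a wrong vote entails a round in which $i$ is both misclassified and stable.

Indices with $|g_i|\le t_0$ contribute $\lesssim R$ by (5). In each round, indices with $\max(a_i,b_i)(\mathcal F)\le t_0$ contribute $\lesssim R$ by (6). Every other error on $U_{\tau+1/T}$ is counted by (12), or its mirror image, for some round and some pair $s,t$. Summing proves (10). ∎

**Proof of Corollary 4:** Take $\varepsilon=n_l^{-1/a'}(\log n_l)^{-K'}$. The sample-size condition holds for large $n_l$. If $r^*_{n_l}\le\varepsilon$, Theorem 2 and the assumed lower bound give $(\log n_l)^{K'a'/a}=O(\log^Kn_l)$. This fails for large $K'$. ∎

**Proof of Corollary 5:** Given $(Q,g)\in\mathcal P(\mathcal H,2C)$, replace $X$ by $X^\xi$ with $\xi$ uniform on $[1/2,1]$. Flip its label with probability $(1-\xi)/2$. The new distribution lies in $\mathcal P(\mathcal H,2^{\alpha+1}C)$. The density of $g(X^\xi)$ at $y$ is at most $(2/|y|)\,2C(2|y|)^\alpha\le2^{\alpha+2}C$.

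Apply the given method, and predict $h(x^\xi)$ with a fresh $\xi$. The regret at most doubles, so $r^*_{n_l}(\mathcal H,2C)\le\varepsilon$. ∎

## Appendix B. Verification of the Constructions

### B.1 Proof of Proposition 1

**Step 1: Properties of the forest.** We use the bound $P(Z\ge y)\le2^{-y}$ for binomial $Z$ and $y\ge6EZ$. With probability at least $1-e^{-D}$, the following hold.

(P1) For every $B$ with $|B|\le N$, fewer than $3N$ roots are exceptional.

(P2) For every $B'\subset B$ with $1000D\le|B|\le N$, fewer than $3N$ roots satisfy $|(M_\omega\cap B)\triangle B'|\le|B|/4$.

(P3) Every root has $|T_\omega|\le2\rho q$.

Indeed, a tree has at most $q^{2^{j+1}}$ nodes at depth $j$. So a given root is exceptional for a given $B$ with probability at most $\sum_j2^{-200\cdot2^jD}\le q^{-2}$. By Hoeffding's inequality, the event in (P2) has probability at most $e^{-0.08|B|}\le q^{-2}$.

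Roots are independent, so in either case $3N$ such roots exist with probability at most $q^{-3N}$. There are at most $q^{2N}$ choices of $(B,B')$. Finally, (P3) fails with probability at most $qe^{-\rho q/3}$.

**Step 2: Part (a).** Put $w=s^\alpha$. Choose $f$ uniformly, which determines the root, and choose a uniform leaf $\nu$ of its tree. Choose the free values independently with mean $-2s$. Let $Q$ spread mass $w$ uniformly on the graph of $f$ and put the rest at $x_0$.

Under (P3), $Q(g=u)\le2\rho w=2u^\alpha$. Also $Q(|g|<1/2)\le s^\alpha$. Thus (1) holds with $C=2^\alpha$.

Average for now over the forest as well, revealing it to the learner. Condition on the test point lying on the graph. Since $nw\le N/6$ and $N\le D^7$, the graph points among the sample and the test point are distinct and number at most $N$, except with probability $2e^{-D}$. Their second coordinates are then uniform and independent of $\nu$, so they can be discarded.

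Given the forest and $\nu$, the labels are independent with means $G_\nu(z_i)$. Here $G_\nu$ equals $1/2$ on $T_\nu$, $u$ on $T_\omega\setminus T_\nu$, and $-2s$ elsewhere. Its mean $\bar G$ over the forest lies in $[-2s,0)$.

For leaves in different trees, $G_\nu(z)$ and $G_{\nu'}(z)$ are independent. Suppose instead that the last common ancestor has depth $j$. Then $P(z\in T_\nu\cap T_{\nu'})=2^j\rho s^2$. Since $0\le G_\nu+2s\le3sI_{T_\omega}+\frac12I_{T_\nu}$, the covariance $\sigma_j$ satisfies
$$0\le\sigma_j\le13\cdot2^j\rho s^2.$$
Two independent leaves have this ancestry with probability at most $q^{-2^j}$.

Let $L_\nu$ be the likelihood ratio against independent labels of mean $\bar G$. Let $E_0$ average over those labels and the forest. Values at distinct $z$ are independent over the forest. For any prediction $h$ at the test point $z$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}
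|Eh\{G_\nu(z)-\bar G\}|^2&\le E_0\big[E_\nu L_\nu\{G_\nu(z)-\bar G\}\big]^2\\
&\le\sum_jq^{-2^j}\sigma_j\Big(1+\frac{\sigma_j}{1-\bar G^2}\Big)^N\le\sum_jq^{-2^j}e^{26\cdot2^jD}\le e^{-2D}.
\end{aligned}$$
The conditional regret is therefore at least
$$\tfrac12(E|g|-|\bar G|-e^{-D})\ge Eg^+-e^{-D}\ge\rho s/2-e^{-D}.$$
The conditional Bayes regret of each forest is at most one, and $e^{-D}=o(\rho s)$. So some forest satisfying (P1)–(P3) has conditional Bayes regret at least $\rho s/4$ at the largest permitted $n$. Fix that forest and multiply by $w$.

**Step 3: Part (b).** Step 1 of Algorithm 1 is exact, so assume the support has at most $N$ graph points. Here $\lesssim$ hides powers of $\log(Dn_l)$.

We use a standard oracle inequality (Massart and Nédélec, 2006). Under (1), empirical error minimization over $M$ classifiers on $k$ observations has expected regret at most twice the smallest regret among them, plus $K\{\log(2M)/k\}^{(1+\alpha)/(2+\alpha)}$. If $|g|\ge y$ almost surely, the last term can be replaced by $K\log(2M)/(yk)$.

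By (P1) and (P2), the list has size $\lesssim N$, so it suffices to exhibit one good candidate. If the true root is exceptional for some group, its Bayes rule is listed. Assume that it is not.

Suppose first that, in some group, the expected number of points seen twice exceeds twice the threshold in Step 3 of the algorithm. Occupancy counts are negatively associated, so Chernoff's bound applies (Dubhashi and Ranjan, 1998). The threshold is thus reached except with probability $e^{-D}$.

Given the inputs, the products in (3) are independent with means $(g+2s)(g+v/2)$. This mean is zero on the true $M_\omega$. Since $v\ge8s$, it is at least $sv/4$ at every other graph point. Consider a root whose $M$-set differs from the true one at $k>|B|/4$ points of $B$. Its criterion exceeds the true criterion by at least $ksv/8$ in mean. By Hoeffding's inequality, it wins with probability at most $e^{-c\rho|B|}$ for an absolute $c>0$. A union bound over the $q$ roots shows that the true root is listed, except with further probability $e^{-D}$. Both failure probabilities are at most $u^{1+\alpha}$ for small $s$.

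Suppose instead that no group has so many expected repeats. Consider a group $G$ with masses in $(y,2y]$. We have $n_ly\lesssim1$, and each point is repeated with probability at least $c\min(1,n_ly)^2$. Hence $|G|(n_ly)^2\lesssim D/\rho$.

Apply the negation of (2) to the ancestor of the true leaf with $2^j\asymp\max(1,\sqrt{\rho|G|/D})$. Such a depth exists because $\rho N/D=s^{-2}$. We obtain
$$Q(T_\nu\cap G)\le Ky\big(\sqrt{\rho|G|D}+D\big)\lesssim D/n_l.$$
There are $\lesssim1$ groups, and the ungrouped nonheavy graph points have total mass at most $1/n_l$. Except with probability $1/n_l$, the classifier $h_0$ errs only at nonheavy points of $T_\nu$ and where $g=u$. The latter points cost at most $2Cu^{1+\alpha}$. This proves (b).

**Step 4: Part (c).** Replace each label by $1$ with probability $s/(2+s)$. The new mean is $(g+s/2)/(1+s/2)$. On the support, it has the sign of $g$ and magnitude at least $\max(s,|g|)/4$. Apply the second form of the oracle inequality to the $q$ rules $h_\omega$. ∎

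### B.2 Proofs of Theorems 3 and 6

**Proof of Theorem 3:** Take $v=1/2$, the smallest dyadic $s$ with $s^{3+\alpha}\ge16\varepsilon$, and $D=\lceil n_l\varepsilon\rceil$. Then $D\ge\varepsilon^{-1/(1+\alpha)}\ge1/s$. Proposition 1(a) gives the lower bound.

In part (b) with $kn_l$ labels, both terms in braces are $O(\varepsilon k^{-2/3})$. Also $u^{1+\alpha}\asymp\varepsilon s^{2/\alpha}$. This gives the upper bound. ∎

**Proof of Theorem 6:** For each sufficiently small dyadic $s$, take $v=8s$ and $D=\lceil s^{-\alpha/4}\rceil$. Place these classes on disjoint domains, extend their members by zero, and take the union. By (1), each marginal lives on one domain, which a single input identifies.

Part (a) gives regret of order $s^{5+\alpha}$ for $n$ up to order $s^{-(6+5\alpha/4)}$. Choosing $s$ accordingly proves the lower bound.

For the upper bound, put $\varepsilon=n^{-(4+4\alpha)/(4+5\alpha)}$, so that $n\varepsilon=\varepsilon^{-\alpha/(4+4\alpha)}$. Note that $u\asymp s^{1+4/\alpha}$. Since $\alpha\ge4$, we also have $n^{-(1+\alpha)/(2+\alpha)}\le\varepsilon$.

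- If $s^{1+\alpha}\le\varepsilon$, predicting $1$ everywhere has regret at most $2C(8s)^{1+\alpha}=O(\varepsilon)$.
- If $u^{1+\alpha}\le\varepsilon<s^{1+\alpha}$, then $D=O(n\varepsilon)$ and part (b) applies.
- If $\varepsilon<u^{1+\alpha}$, then $D/s\asymp u^{-\alpha/4}=O(n\varepsilon)$ and part (c) applies.

Only the middle case uses $Q$, and for each $n$ it involves finitely many domains. The remark after Proposition 1 therefore supplies a finite unlabeled sample. Finally,
$$(4+4\alpha)(24+5\alpha)-(20+4\alpha)(4+5\alpha)=16>0,$$
so the first rate is strictly faster. ∎

## References

J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng. Proper learnability and the role of unlabeled data. arXiv:2502.10359, 2025.

S. Ben-David, T. Lu and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *COLT*, 2008.

D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures Algorithms*, 13:99–124, 1998.

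L. E. Dubins. Rises and upcrossings of nonnegative martingales. *Illinois J. Math.*, 6:226–241, 1962.

S. Dughmi and A. F. Pour. Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346, 2026.

A. Golovnev, D. Pál and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. In *ICML*, 2019.

C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin and R. Urner. When can unlabeled data improve the learning rate? In *COLT*, 2019.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 34:2326–2366, 2006.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecomm.*, 19:385–403, 2008.

P. Rigollet. Generalization error bounds in semi-supervised classification under the cluster assumption. *J. Mach. Learn. Res.*, 8:1369–1392, 2007.

A. Shamir. How to share a secret. *Comm. ACM*, 22:612–613, 1979.

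A. Singh, R. Nowak and X. Zhu. Unlabeled data: now it helps, now it doesn't. In *NIPS*, 2008.

A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 32:135–166, 2004.

J. Wang, X. Shen and W. Pan. On efficient large margin semisupervised learning: method and theory. *J. Mach. Learn. Res.*, 10:719–742, 2009.
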